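# Sharp a priori error estimates for sparse elliptic optimal control problems in measure space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear finite element discretization, on quasi-uniform meshes, of a tracking problem for the Poisson equation with a measure as control. The domain is smooth and convex, of dimension $d=2,3$, and both control and observation act on all of it. For each $p\in[2,\infty]$ we determine the exact worst-case order of the errors in the cost, the state and the control for desired states in $L^p$. Pieper and Vexler bounded the cost error and the squared $L^2$ state error by $h^{4-d}|\ln h|^\gamma$, with $\gamma=\frac72$ for $d=2$, $p=\infty$ and $\gamma=1$ for $d=p=3$. We show that the optimal exponents are $\gamma=1$ and $\gamma=-\frac16$. For $d=3<p<\infty$ the order rises to $h^{2-2/(p-1)}$. The matching lower bounds hold on every quasi-uniform family of meshes.

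**Key words.** optimal control, measures, sparsity, finite elements, error estimates, lower bounds

**AMS subject classifications.** 49M25, 49N60, 65N15, 65N30

## 1. Introduction

We are concerned with the problem

$$\text{Minimize}\quad J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\alpha\|q\|_{\mathcal M(\Omega)},\qquad q\in\mathcal M(\Omega),\tag{1.1}$$

subject to

$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1.2}$$

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, convex and of class $C^{2,\beta}$, and $\mathcal M(\Omega)=C_0(\Omega)^*$. The data are $\alpha>0$ and $u_d\in L^p(\Omega)$ with $2\le p\le\infty$. We denote the solution by $(\bar q,\bar u)$.

Clason and Kunisch [8] studied this formulation as a way to obtain sparse controls. Casas, Clason and Kunisch [5] discretized it with linear finite elements and nodal Dirac measures. For their discrete solution $(\bar q_h,\bar u_h)$ on a quasi-uniform mesh of size $h$, we consider the errors

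$$\mathcal E_1=|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|,\qquad \mathcal E_2=\|\bar u-\bar u_h\|_{L^2(\Omega)}^2,\qquad \mathcal E_3=\|\bar q-\bar q_h\|_{H^{-2}(\Omega)}^2 .$$

The first two are shown in [5] to be $\mathcal O(h^{2-d/2})$. The closest earlier work is that of Pieper and Vexler [14], whose main result is

$$\mathcal E_1+\mathcal E_2+\mathcal E_3\le c\,h^{4-d}|\ln h|^{\gamma},\qquad \gamma=\begin{cases}\frac72,& d=2,\ p=\infty,\\ 1,& d=3,\ p=3.\end{cases}\tag{1.3}$$

For $p=\infty$ they also prove that $\bar u$ is bounded and that $\mathcal E_2\le ch^2|\ln h|^r$, with $r=2$ for $d=2$ and $r=\frac{11}4$ for $d=3$. For state-constrained problems, which are related to (1.1) by duality, Casas, Mateos and Vexler [7] obtain the corresponding estimate with $r=2$ in both dimensions. Semilinear equations are treated in [6] and a posteriori estimates in [11]; see [13, 18] for broader accounts.

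We improve (1.3) under its own hypotheses and extend it to all $p\ge 2$. Set

$$\rho_p(h)=\begin{cases}
h^{2-d/p}, & d=2,\ 2\le p<\infty,\quad\text{or}\quad d=3,\ 2\le p<3,\\[2pt]
h\,|\ln h|^{-1/6}, & d=3,\ p=3,\\[2pt]
h^{2-2/(p-1)}, & d=3,\ 3<p<\infty,\\[2pt]
h^2|\ln h|, & d\in\{2,3\},\ p=\infty .
\end{cases}\tag{1.4}$$

Theorems 4.1 and 5.1 show that, for every sufficiently large $M$ and all small $h$,

$$c^{-1}\rho_p(h)\le\sup_{\|u_d\|_{L^p(\Omega)}\le M}\mathcal E_i\le c\,\rho_p(h),\qquad i=1,2,3.\tag{1.5}$$

Moreover, no smaller order holds for all $u_d\in L^p(\Omega)$, even if the constant may depend on $u_d$. The best exponents in (1.3) are therefore $\gamma=1$ for $d=2$ and $\gamma=-\frac16$ for $d=3$. For $d=3<p<\infty$, we gain a positive power of $h$ over (1.3). In the first line of (1.4), the upper bound follows easily from known finite element estimates, and our contribution is its sharpness. The lower bounds concern the worst case and do not exclude faster convergence for particular data.

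The upper bounds use a pointwise estimate of $\bar u$ by a maximal function of $u_d$. For $d=3$ and $p\ge3$, this estimate limits how much of the mass of $\bar q$ can lie in the few cells where the adjoint state is poorly approximated. We show that $\bar q_h$ inherits this property. For the lower bounds we construct pairs of desired states with the same load vector but well separated optimal states.

Section 2 contains the regularity results, and section 3 the discretization and auxiliary estimates. The upper and lower bounds are proved in sections 4 and 5. Section 6 treats control and observation on subdomains, as well as convex polytopes.

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $\|\cdot\|_{\mathcal M}$ for that of $\mathcal M(\Omega)$, $(\cdot,\cdot)$ for the $L^2$ product, and $\langle q,v\rangle=\int v\,dq$. The space $H^{-2}(\Omega)$ is the dual of $H^2(\Omega)\cap H^1_0(\Omega)$, which we norm by $\|\Delta\cdot\|_2$. We fix $\varphi\in C_c^\infty(B_2(0))$ with $0\le\varphi\le1$ and $\varphi=1$ on $\overline{B_1(0)}$, and put $\varphi_{x,r}=\varphi((\cdot-x)/r)$.

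In sections 2–4 we assume $\|u_d\|_p\le M$ and $h\le h_0$. The positive constants $c$, $h_0$ and $\eta$ depend only on $\Omega,\alpha,p,M$ and the mesh regularity constants.

## 2. Optimality system and regularity

For $q\in\mathcal M(\Omega)$, the state $Sq\in L^2(\Omega)$ is defined by

$$(Sq,-\Delta v)=\langle q,v\rangle\quad\text{for all }v\in H^2(\Omega)\cap H_0^1(\Omega).$$

Thus $\|Sq\|_2=\|q\|_{H^{-2}(\Omega)}\le c\|q\|_{\mathcal M}$. Let $D=\operatorname{diam}\Omega$, and set $\Gamma(r)=\frac1{2\pi}\ln\frac Dr$ for $d=2$ and $\Gamma(r)=\frac1{4\pi r}$ for $d=3$. The Green's function $G$ of $\Omega$ satisfies

$$Sq=\int_\Omega G(\cdot,y)\,dq(y)\ \text{ a.e.},\qquad 0\le G(x,y)\le\Gamma(|x-y|).\tag{2.1}$$

We recall the optimality system from [5, 8]; see also [14, Theorem 2.2].

**Theorem 2.1.** *Problem (1.1)–(1.2) has a unique solution. The adjoint state $\bar z=S(\bar u-u_d)\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfies*

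$$|\bar z|\le\alpha\ \text{ in }\Omega,\qquad \bar z=\mp\alpha\ \text{ on }\operatorname{supp}\bar q^\pm .\tag{2.2}$$

Comparison with $q=0$ gives $\|\bar u-u_d\|_2+\|\bar q\|_{\mathcal M}\le c$. Hence $\bar z$ is bounded in $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$. As in [14, Corollary 2.4], it follows from (2.2) that $\bar q$ is *$\eta$-separated* for some $\eta>0$. By this we mean that $\operatorname{supp}\bar q^+$, $\operatorname{supp}\bar q^-$ and $\partial\Omega$ have pairwise distances greater than $\eta$. We write $\Omega_\eta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\eta\}$.

The next theorem is a counterpart of [14, Theorem 2.5] for unbounded data. Its proof uses mean values at contact points, a classical device for the biharmonic obstacle problem [4].

**Theorem 2.2.** *Let $u_d^*(x)=\sup_{r>0}\big(r^{-d}\int_{B_r(x)\cap\Omega}|u_d|^2\big)^{1/2}$. Then*

$$|\bar u|\le S|\bar q|\le c\,(1+u_d^*)\quad\text{a.e. in }\Omega .$$

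*Moreover, $\|\bar u\|_p\le\|S|\bar q|\|_p\le c$.*

*Proof.* Put $v^\pm=S\bar q^\pm\ge0$. Let $y\in\operatorname{supp}\bar q^+$, $0<r\le\eta/2$, and $g(\xi)=\Gamma(|\xi-y|)-\Gamma(r)$. Since $\bar z$ attains its minimum at $y$, Green's formula gives

$$0\le\frac1{|\partial B_r|}\int_{\partial B_r(y)}\bar z-\bar z(y)=\int_{B_r(y)}g\,\Delta\bar z=\int_{B_r(y)}g\,(u_d-v^++v^-).$$

The function $g$ is nonnegative on $B_r(y)$, is at least $c^{-1}r^{2-d}$ on $B_{r/2}(y)$, and has $L^2(B_r(y))$ norm $cr^{2-d/2}$. By separation and (2.1), $v^-\le c$ on $B_r(y)$. Therefore

$$r^{-d}\int_{B_{r/2}(y)}v^+\le c+c\Big(r^{-d}\int_{B_r(y)}|u_d|^2\Big)^{1/2}.\tag{2.3}$$

Let $x$ be a Lebesgue point of $v^+$, and put $s=\operatorname{dist}(x,\operatorname{supp}\bar q^+)$. If $s>\eta/8$, then $v^+(x)\le c$ by (2.1). If $0<s\le\eta/8$, we apply (2.3) with a nearest point $y$ and $r=4s$. The function $v^+$ is harmonic in $B_s(x)\subset B_{r/2}(y)$, and $B_r(y)\subset B_{5s}(x)$. The mean value property thus gives $v^+(x)\le c(1+u_d^*(x))$. If $s=0$, the same bound follows by taking $y=x$ and letting $r\to0$. The argument for $v^-$ is symmetric.

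For $p>2$, the norm estimate follows from the Hardy–Littlewood maximal theorem in $L^{p/2}$. For $p=2$ it follows from $\|\bar q\|_{\mathcal M}\le c$. ∎

We measure the concentration of a measure $q$ at scale $r$ by

$$\kappa(q,r)=(|q|\otimes|q|)\big(\{(x,y):|x-y|\le r\}\big).$$

This quantity is nondecreasing in $r$ and at most $\|q\|_{\mathcal M}^2$. We extend measures by zero to $\mathbb R^d$. The identity $\int|q|(B_r(x))^2dx=\iint|B_r(y)\cap B_r(y')|\,d|q|(y)\,d|q|(y')$ shows that

$$c^{-1}\kappa(q,r)\le r^{-d}\int_{\mathbb R^d}|q|(B_r(x))^2\,dx\le c\,\kappa(q,2r).\tag{2.4}$$

**Corollary 2.3.** *Let $d=3$ and $0<r\le\min\{\eta,\frac12\}$. Then*

$$\kappa(\bar q,r)\le c\begin{cases}|\ln r|^{-1/2},&p=3,\\ r^{(p-3)/(p-1)},&3<p<\infty,\\ r,&p=\infty.\end{cases}$$

*Proof.* We sum over scales, as in the elementary half of Wolff's inequality [1]. Let $r_k=2^kr$ for $0\le k\le n$, where $n$ is maximal with $r_n\le\eta$. The functions $m_k(x)=|\bar q|(B_{r_k}(x))$ vanish outside $\Omega$ and satisfy $r_k^{-3}\int m_k\le c$.

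For $y\in\Omega_\eta$, the maximum principle gives $\Gamma(|x-y|)\le G(x,y)+\Gamma(\eta)$. Hence, for almost every $x\in\Omega$,

$$\sum_{k=0}^n\frac{m_k(x)}{r_k}\le2\int\frac{d|\bar q|(y)}{|x-y|}\le c\,\big(1+S|\bar q|(x)\big).$$

If $p=\infty$, Theorem 2.2 yields $m_0\le cr$ a.e., and (2.4) proves the claim. If $p<\infty$, it yields $\sum_kr_k^{-p}\int m_k^p\le c$. By monotonicity, (2.4) and Hölder's inequality,

$$\kappa(\bar q,r)^{p-1}\le c\Big(r_k^{-3}\int m_k^2\Big)^{p-1}\le c\Big(r_k^{-3}\int m_k\Big)^{p-2}r_k^{-3}\int m_k^p\le c\,r_k^{-3}\int m_k^p .$$

Multiplying by $r_k^{3-p}$ and summing, we obtain $\kappa(\bar q,r)^{p-1}\sum_kr_k^{3-p}\le c$. For $p=3$ the sum equals $n+1\ge c^{-1}|\ln r|$. For $p>3$ it is at least $r^{3-p}$. ∎

## 3. Discretization

Let $\{\mathcal T_h\}$, with $h\to0$, be a shape regular, quasi-uniform family of conforming simplicial meshes of maximal cell diameter $h$. They triangulate domains $\Omega_h\subset\Omega$ with boundary vertices on $\partial\Omega$, such that $\Omega\setminus\Omega_h$ lies within distance $ch^2$ of $\partial\Omega$. Let $V_h\subset H_0^1(\Omega_h)$ be the space of continuous piecewise linear functions, extended by zero. We define $S_hq\in V_h$ by

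$$(\nabla S_hq,\nabla v_h)=\langle q,v_h\rangle\quad\text{for all }v_h\in V_h .$$

For $f\in L^2(\Omega)$ we have $(S_hq,f)=\langle q,S_hf\rangle$ and $S_hf=R_hSf$, where $R_h$ is the Ritz projection. The discrete problem is

$$\text{Minimize}\quad J(q,S_hq),\qquad q\in\mathcal M(\Omega).\tag{3.1}$$

By [5] (see also [14, Theorems 3.1 and 3.2]), exactly one solution $\bar q_h$ of (3.1) is a combination of Dirac measures at interior nodes. With $\bar u_h=S_h\bar q_h$ and $\bar z_h=S_h(\bar u_h-u_d)$, the pair $(\bar q_h,\bar z_h)$ satisfies (2.2). Comparison with $q=0$ again gives $\|\bar u_h-u_d\|_2+\|\bar q_h\|_{\mathcal M}\le c$.

We use the following known estimates. For $2\le s<\infty$ and $f\in L^s(\Omega)$,

$$\|Sf\|_{W^{2,s}(\Omega)}+h^{-2}\|(S-S_h)f\|_s\le c_s\|f\|_s,\tag{3.2}$$

$$\|(S-S_h)f\|_\infty\le c_s\,h^{2-d/s}\|f\|_s;\tag{3.3}$$

see [2, 15] and [14, Lemma 3.3(i) and its proof].

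We also need the interior estimate of Schatz and Wahlbin [16, Corollary 5.1]; compare [12, Theorem 4.5]. There is $k_0\ge1$ such that

$$|(w-R_hw)(y)|\le ch^2|\ln h|\,\|\nabla^2w\|_{L^\infty(B_r(y))}+cr^{-d/2}\|w-R_hw\|_{L^2(B_r(y))}$$

whenever $r\ge k_0h$, $B_{2r}(y)\subset\Omega$ and $w\in H_0^1(\Omega)\cap W^{2,\infty}(B_r(y))$. If in addition $w\in H^2(\Omega)$ and $w$ is constant on $B_r(y)$, then (3.2) gives

$$|(w-R_hw)(y)|\le c\,h^2r^{-d/2}\|\Delta w\|_2 .\tag{3.4}$$

The first lemma refines (3.3) when the error is integrated against a measure that is not concentrated.

**Lemma 3.1.** *Let $q\in\mathcal M(\Omega)$ be supported in $\bar\Omega_h$, and let $f\in L^s(\Omega)$ with $2\le s<\infty$. Then*

$$\int|(S-S_h)f|\,d|q|\le c_s\,h^{2-d/s}\,\|q\|_{\mathcal M}^{1-2/s}\,\kappa(q,h)^{1/s}\,\|f\|_s,\tag{3.5}$$

$$\|(S-S_h)q\|_2^2\le c\,h^{4-d}\,\kappa(q,h).\tag{3.6}$$

*Proof.* Let $w=Sf$ and $e_K=\|w-R_hw\|_{L^\infty(K)}$ for $K\in\mathcal T_h$. Inserting the nodal interpolant and using an inverse estimate, we get

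$$e_K\le ch^{2-d/s}\|\nabla^2w\|_{L^s(K)}+ch^{-d/s}\|w-R_hw\|_{L^s(K)} .$$

By (3.2), $\|(e_K)\|_{\ell^s}\le c_sh^{2-d/s}\|f\|_s$.

Partition $\bar\Omega_h$ into Borel sets $K'\subset\bar K$, and put $m_K=|q|(K')$. Then $\sum m_K=\|q\|_{\mathcal M}$ and $\sum m_K^2\le\kappa(q,h)$. The left side of (3.5) is at most $\sum e_Km_K$. Hölder's inequality and the bound $\|m\|_{\ell^{s'}}\le\|m\|_{\ell^1}^{1-2/s}\|m\|_{\ell^2}^{2/s}$ prove (3.5). The case $s=2$ implies (3.6), because $((S-S_h)q,f)=\langle q,(S-S_h)f\rangle$. ∎

Next we transfer the concentration bound to the discrete control. No discrete maximum principle is needed.

**Lemma 3.2.** *After decreasing $\eta$, the measure $\bar q_h$ is $\eta$-separated. If $d=3$, there is $k_1\ge1$, independent of $h$, such that*

$$\kappa(\bar q_h,h)\le c\,\kappa(\bar q,4r)+c\,r^{-1}\|\bar u-\bar u_h\|_2^2\qquad\text{for }k_1h\le r\le\eta/4 .$$

*Proof.* The function $\tilde z=S(\bar u_h-u_d)$ is uniformly bounded in $C^{0,1/2}(\bar\Omega)$ and vanishes on $\partial\Omega$. By (3.3), $\|\tilde z-\bar z_h\|_\infty\le\alpha/2$ for small $h$. Thus $\mp\tilde z\ge\alpha/2$ on $\operatorname{supp}\bar q_h^\pm$, which proves the separation.

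Let $d=3$ and $v=S(\bar q_h-\bar q)$. If $B_r(x)$ meets $\operatorname{supp}\bar q_h$, then $B_{2r}(x)\subset\Omega$ and $\bar q_h$ has only one sign on this ball. In that case

$$|\bar q_h|(B_r(x))\le|\langle\bar q_h,\varphi_{x,r}\rangle|\le|\bar q|(B_{2r}(x))+\int_\Omega|v|\,|\Delta\varphi_{x,r}| .$$

For all other $x$ the left side vanishes. We take $L^2$ norms in $x$ and apply (2.4) and Young's convolution inequality, noting that $\|\Delta\varphi_{0,r}\|_{L^1(\mathbb R^3)}=cr$. This gives

$$\kappa(\bar q_h,h)\le\kappa(\bar q_h,r)\le c\,\kappa(\bar q,4r)+c\,r^{-1}\|v\|_2^2 .$$

By (3.6), $\|v\|_2^2\le2\|\bar u-\bar u_h\|_2^2+ch\,\kappa(\bar q_h,h)$. The last term can be absorbed on the left if $r\ge k_1h$ and $k_1$ is large enough. ∎

For bounded data we need a pointwise estimate that exploits the constraint on $\bar z$. It combines the quadratic growth argument for obstacle problems [3] with a dyadic decomposition of the kind customary in maximum norm error analysis.

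**Lemma 3.3.** *Let $z\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfy $z\ge-\alpha$ and $\|\Delta z\|_\infty\le F$. Then*

$$|(z-R_hz)(y)|\le z(y)+\alpha+c\,h^2|\ln h|\qquad\text{for all }y\in\Omega_\eta,$$

*where $c$ and $h_0$ also depend on $F$.*

*Proof.* Put $a=z+\alpha\ge0$, and let $r\le\eta/4$. On $B_{4r}(y)$, the function $a$ differs by at most $cr^2$ from the nonnegative harmonic function with the same boundary values. Harnack's inequality gives $a\le c(a(y)+r^2)$ on $B_{3r}(y)$. The interior gradient estimate gives the same bound for $r|\nabla a|$ on $B_{2r}(y)$. Consequently,

$$\|\Delta(\varphi_{y,r}\,a)\|_\infty\le c\qquad\text{if }\sqrt{a(y)}\le r\le\eta/4 .\tag{3.7}$$

If $\sqrt{a(y)}>\eta/4$, the claim follows from (3.3) for small $h$. Otherwise, set $r_0=\max\{k_0h,\sqrt{a(y)}\}$ and $r_j=2^jr_0$. Choose $n\ge 0$ with $\eta/8<r_n\le\eta/4$, so that $n\le c|\ln h|$. With $a_j=\varphi_{y,r_j}a$ we write

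$$z=a_0+\sum_{j=0}^{n-1}(a_{j+1}-a_j)+(z-a_n).$$

The function $a_{j+1}-a_j$ vanishes on $B_{r_j}(y)$, and by (3.7) its Laplacian has $L^2$ norm at most $cr_j^{d/2}$. The function $z-a_n$ is constant on $B_{r_n}(y)$ and has a bounded Laplacian. By (3.4), each of these $n+1$ terms has a Ritz error at $y$ of at most $ch^2$. For the remaining term, (3.3), (3.7) and Young's inequality give

$$|(a_0-R_ha_0)(y)|\le ch^{2-d/2}r_0^{d/2}\le r_0^2+ch^2\le a(y)+ch^2 .$$

Summing the contributions proves the lemma. ∎

## 4. Error estimates

**Theorem 4.1.** *Let $2\le p\le\infty$ and $\|u_d\|_p\le M$. Let $(\bar q,\bar u)$ solve (1.1)–(1.2), and let $(\bar q_h,\bar u_h)$ be the nodal solution of (3.1). Then, for $h\le h_0$,*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|+\|\bar u-\bar u_h\|_{L^2(\Omega)}^2+\|\bar q-\bar q_h\|_{H^{-2}(\Omega)}^2\le c\,\rho_p(h),$$

*with $\rho_p$ from (1.4). The constants $c$ and $h_0$ depend only on $\Omega,\alpha,p,M$ and the mesh regularity constants.*

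*Proof.* Write $\rho=\rho_p(h)$. By (2.2), $(\bar u,\bar u-u_d)=\langle\bar q,\bar z\rangle=-\alpha\|\bar q\|_{\mathcal M}$. Expanding the square around $\bar u$ therefore gives, for every $q\in\mathcal M(\Omega)$,

$$J(q,S_hq)-J(\bar q,\bar u)=\tfrac12\|S_hq-\bar u\|_2^2+\langle q,R_h\bar z\rangle+\alpha\|q\|_{\mathcal M}.\tag{4.1}$$

Define

$$T_1=\|(S-S_h)\bar q\|_2^2,\qquad T_2=\int|\bar z-R_h\bar z|\,d|\bar q|,\qquad T_3=\int(|R_h\bar z|-\alpha)_+\,d|\bar q_h| .$$

We apply (4.1) with $q=\bar q_h$ and with $q=\bar q$. Since $\bar q_h$ is optimal for (3.1),

$$\tfrac12\mathcal E_2-T_3\le J(\bar q_h,\bar u_h)-J(\bar q,\bar u)\le\tfrac12T_1+T_2 .$$

Hence

$$\mathcal E_1+\mathcal E_2\le3\,(T_1+T_2+T_3).\tag{4.2}$$

Both controls are supported in $\Omega_\eta\subset\Omega_h$, and $\mathcal E_3=\|\bar u-S\bar q_h\|_2^2$. Thus (3.6) yields

$$T_1\le ch^{4-d}\kappa(\bar q,h),\qquad \mathcal E_3\le2\mathcal E_2+ch^{4-d}\kappa(\bar q_h,h).\tag{4.3}$$

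Put $\kappa_h=\kappa(\bar q,h)+\kappa(\bar q_h,h)$, so that $\kappa_h\le c$. By Theorem 2.2, $\|\Delta\bar z\|_p\le c$. Since $(|R_h\bar z|-\alpha)_+\le|\bar z-R_h\bar z|$, estimate (3.5) gives

$$T_2+T_3\le c\,h^{2-d/p}\kappa_h^{1/p}\qquad\text{if }p<\infty .\tag{4.4}$$

*The case $d=2$, $p<\infty$, or $d=3$, $p<3$.* Here $4-d\ge2-d/p$, so the claim follows from (4.2)–(4.4) and $\kappa_h\le c$.

*The case $d=p=3$.* Estimates (4.2)–(4.4) give

$$\mathcal E_1+\mathcal E_2+\mathcal E_3\le c\,h\,\kappa_h^{1/3}.$$

In particular, $\mathcal E_2\le ch$. Lemma 3.2 with $r=h^{1/2}$ and Corollary 2.3 now show that

$$\kappa_h\le c|\ln h|^{-1/2}+ch^{1/2}\le c|\ln h|^{-1/2}.$$

Substituting this bound into the previous estimate proves the claim.

*The case $d=3<p<\infty$.* By Corollary 2.3 and Lemma 3.2 with $r=k_1h$,

$$T_1\le c\rho,\qquad h\kappa_h\le c\,(\rho+\mathcal E_2).$$

Since $h^{2-4/p}=\rho^{1-1/p}$, estimates (4.2) and (4.4) give

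$$\mathcal E_1+\mathcal E_2\le c\rho+c\,\rho^{1-1/p}(\rho+\mathcal E_2)^{1/p}\le c\rho+\tfrac12\mathcal E_2 .$$

Thus $\mathcal E_1+\mathcal E_2\le c\rho$ and $h\kappa_h\le c\rho$. The bound for $\mathcal E_3$ follows from (4.3).

*The case $p=\infty$.* We have $T_1\le ch^2$ and $\mathcal E_3\le c(h^2+\mathcal E_2)$. For $d=2$ this is immediate from (4.3). For $d=3$ we also use Corollary 2.3 and Lemma 3.2 with $r=k_1h$.

Applying Lemma 3.3 to $\bar z$ and to $-\bar z$, we obtain

$$|\bar z-R_h\bar z|\le\alpha-|\bar z|+ch^2|\ln h|\quad\text{in }\Omega_\eta .$$

Since $|\bar z|=\alpha$ on $\operatorname{supp}\bar q$, this gives $T_2\le ch^2|\ln h|$. It also gives $|R_h\bar z|\le\alpha+ch^2|\ln h|$ in $\Omega_\eta$, and hence $T_3\le ch^2|\ln h|$. The claim follows from (4.2). ∎

## 5. Sharpness of the estimates

We now write $\mathcal E_i(u_d,h)$ to display the dependence on the desired state and the mesh.

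**Theorem 5.1.** *Let $2\le p\le\infty$ and $\alpha>0$, and let $\{\mathcal T_h\}$ be any family of meshes as in section 3. There is $M_0=M_0(\Omega,\alpha,p)$ with the following properties.*

(i) *There are $c,h_0>0$ such that*

$$\sup_{\|u_d\|_p\le M_0}\mathcal E_i(u_d,h)\ge c^{-1}\rho_p(h)\qquad\text{for }h\le h_0,\quad i=1,2,3 .$$

(ii) *Let $\omega(h)>0$ tend to zero as $h\to0$. Then there is a single $u_d$ with $\|u_d\|_p\le M_0$ such that*

$$\limsup_{h\to0}\frac{\mathcal E_i(u_d,h)}{\omega(h)\rho_p(h)}=\infty,\qquad i=1,2,3 .$$

We use the standard principle of exhibiting data that a method cannot distinguish [17]. The building block is a radial function. Let $\sigma_r$ denote the uniform probability measure on $\partial B_r(0)$.

**Lemma 5.2.** *Let $0<2\varepsilon\le\delta$ and $\lambda=3\delta^2/(4\delta^2-\varepsilon^2)\in[\frac34,\frac45]$. Put*

$$\mu^0=\sigma_\delta,\qquad\mu^1=\lambda\sigma_\varepsilon+(1-\lambda)\sigma_{2\delta}.$$

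*There is a radial function $w\in C^2(\mathbb R^d)$, nonincreasing in $|x|$ and zero for $|x|\ge2\delta$, such that*

$$\Delta^2w=\mu^1-\mu^0,\qquad w+\delta|\nabla w|\le c\,\delta^{4-d},\qquad\|\Delta w\|_{L^2(\mathbb R^d)}^2\ge c^{-1}\delta^{4-d}.$$

*Here $c$ depends only on $d$.*

*Proof.* With $r=|x|$, the Newtonian potential of $\mu^1-\mu^0$ is

$$U(r)=\lambda\Gamma(\max\{r,\varepsilon\})+(1-\lambda)\Gamma(\max\{r,2\delta\})-\Gamma(\max\{r,\delta\}).$$

It is continuous, vanishes for $r\ge2\delta$, and is nonincreasing on $[0,\delta]$. On $[\delta,2\delta]$ it equals $-(1-\lambda)(\Gamma(r)-\Gamma(2\delta))\le0$, which gives $\int U^2\ge c^{-1}\delta^{4-d}$. Also, $|U(r)|\le\Gamma(r)-\Gamma(2\delta)\le c\delta^{3-d}/r$ for $r\le2\delta$.

By the choice of $\lambda$,

$$2d\int U\,dx=-\int|x|^2\,d(\mu^1-\mu^0)=0 .$$

Thus $U$ changes sign once, from positive to negative. It follows that $\int_{B_r}U\ge0$ for all $r$, with equality for $r\ge2\delta$. Define

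$$w(r)=\int_r^\infty\frac1{|\partial B_s|}\int_{B_s}U\,dx\,ds .$$

Then $w\in C^2(\mathbb R^d)$, $-\Delta w=U$ and $0\le-w'\le c\delta^{3-d}$. All assertions follow. ∎

**Lemma 5.3.** *Let $B\Subset\Omega$ be an open ball. There are $c_B\ge1$ and $h_B>0$ with the following property. For every $h\le h_B$ there exist probability measures $q^0,q^1$ with compact support in $B$ and nonnegative functions $W,a\in C_c^2(B)$ such that*

(a) *$S(q^1-q^0)=-\Delta W$ and $\|\Delta W\|_2^2\ge c_B^{-1}\rho_p(h)$;*

(b) *$a=0$ on $\operatorname{supp}q^1$, and $(\Delta(a-W),v_h)=0$ for all $v_h\in V_h$;*

(c) *$\|Sq^0\|_p+\|Sq^1\|_p+\|\Delta a\|_p+\|a\|_\infty\le c_B$.*

*Proof.* Constants in this proof may depend on $B$. Write $\rho=\rho_p(h)$, and fix a closed cube in $B$ with side length $L$.

*Step 1: the measures.* Choose $n$ and $\delta$ as follows, and put $N=n^d$.

| Case | $n$ | $\delta$ |
|---|---|---|
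| first line of (1.4) | $1$ | $\rho^{1/(4-d)}$ |
| $d=p=3$ | $\lceil\lvert\ln h\rvert^{1/6}\rceil$ | $h\lvert\ln h\rvert^{1/3}$ |
| $d=3<p<\infty$ | $\lceil h^{-(p-3)/(3p-3)}\rceil$ | $h$ |
| $p=\infty$ | $\lfloor L/(8\delta)\rfloor$ | $\rho^{1/4}$ |

In each case, for small $h$,

$$h\le\delta\le\frac L{8n},\qquad c^{-1}\rho\le\frac{\delta^{4-d}}N\le c\rho,\qquad\text{and}\qquad N\rho^p\le ch^{2p-d}\ \text{ if }p<\infty .\tag{5.1}$$

Divide the cube into $N$ congruent subcubes. For the $i$th subcube, choose a cell containing its center, and let $x_i$ be the incenter of that cell. By quasi-uniformity there is a fixed $\theta\in(0,\frac14]$ such that, with $\varepsilon=\theta h$, the ball $\overline{B_{2\varepsilon}(x_i)}$ lies in the interior of the cell. By (5.1), $\overline{B_{2\delta}(x_i)}$ lies in the interior of the $i$th subcube, and the points $x_i$ have mutual distances at least $3L/(4n)$.

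Let $q^0$, $q^1$ and $W$ be the averages over $i$ of the translates by $x_i$ of $\mu^0$, $\mu^1$ and $w$ from Lemma 5.2. That lemma and (5.1) give (a), as well as

$$W+\delta|\nabla W|\le c\rho .\tag{5.2}$$

*Step 2: the potentials.* Let $x\in\Omega$ and $\ell(x)=\min_i|x-x_i|$. For $k\ge2$, the $k$th nearest of the points $x_i$ has distance at least $c^{-1}k^{1/d}/n$ from $x$. Using (2.1) and $\Gamma(r)\le c/r$, we obtain for $j=0,1$

$$0\le Sq^j(x)\le\frac1N\sum_i\Gamma(\max\{|x-x_i|,\varepsilon\})\le c+\frac1N\Gamma(\max\{\ell(x),\varepsilon\}).$$

For $p=\infty$, the last term is at most $c\rho^{d/4}\Gamma(\varepsilon)\le c$. For $p<\infty$, the integral of its $p$th power is at most

$$N^{1-p}\int_{B_D(0)}\Gamma(\max\{|x|,\varepsilon\})^p\,dx .$$

In the first three rows of the table, this last integral is $\mathcal O(1)$, $\mathcal O(|\ln h|)$ and $\mathcal O(h^{3-p})$, respectively. In each case it is $\mathcal O(N^{p-1})$. Together with (a), this gives

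$$\|Sq^0\|_p+\|Sq^1\|_p+\|\Delta W\|_p\le c .\tag{5.3}$$

*Step 3: the function $a$ for $p<\infty$.* Let $\chi=\sum_i\varphi_{x_i,\varepsilon}$ and $a=(1-\chi)W$. Then $0\le a\le c\rho$, and $a$ vanishes on the spheres $\partial B_\varepsilon(x_i)$ and $\partial B_{2\delta}(x_i)$, which make up $\operatorname{supp}q^1$. The function $a-W=-\chi W$ is supported in the interiors of cells, where every $v_h$ is affine. This proves (b).

By (5.2) and $\delta\ge h$, we have $|\Delta a|\le|\Delta W|+c\rho h^{-2}\mathbf 1_{\operatorname{supp}\chi}$. Since $|\operatorname{supp}\chi|\le cNh^d$, property (c) follows from (5.1) and (5.3).

*Step 4: the function $a$ for $p=\infty$.* Here we cut off logarithmically and then restore the orthogonality. Fix a smooth nondecreasing function $\zeta_0$ that equals $0$ on $(-\infty,\frac34]$ and $1$ on $[1,\infty)$. Put $\zeta(r)=\zeta_0(\ln r/\ln h)$. This function is nonincreasing, equals $1$ for $r\le h$, vanishes for $r\ge h^{3/4}$, and satisfies

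$$r|\zeta'|+r^2|\zeta''|\le c/|\ln h| .$$

Let $\psi=-N^{-1}\zeta w$. From (5.2), (5.3), $\delta\ge h^{1/2}$ and $\rho=h^2|\ln h|$ we get

$$0\le r\psi'(r)\le c\rho\Big(\frac1{|\ln h|}+\frac{h^{3/4}}\delta\Big)\le ch^2,\qquad|\Delta\psi|\le c+\frac{c\rho}{h^2|\ln h|}\le c .$$

The matrix field

$$A_0(x)=\frac{r\psi'(r)}{d-1}\Big(I-\frac{xx^T}{r^2}\Big),\qquad r=|x|,$$

is Lipschitz, symmetric and positive semidefinite. It satisfies $|A_0|\le ch^2$ and $\operatorname{div}A_0=-\nabla\psi$. Put $\Psi=\sum_i\psi(\cdot-x_i)$ and $A=\sum_iA_0(\cdot-x_i)$.

For each interior face $F$ of the mesh, with unit normal $\nu_F$, choose a smooth function $b_F\ge0$ with

$$\int_Fb_F=1,\qquad b_F+h^2|\Delta b_F|\le ch^{1-d}.$$

By shape regularity, we can take $b_F$ to be supported in a ball about the barycenter of $F$ that has radius at most $\varepsilon$ and meets no other face. Define

$$b=\sum_F\Big(\int_F\nu_F\cdot A\nu_F\Big)b_F,\qquad a=W+\Psi+b .$$

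Then $0\le b\le ch^2$ and $|\Delta b|\le c$, so (c) holds.

The function $W+\Psi$ is the average of the translates of $(1-\zeta)w$. It is therefore nonnegative and vanishes on $\operatorname{supp}q^1$. The function $b$ vanishes on each $\overline{B_\varepsilon(x_i)}$, because no face meets $\overline{B_{2\varepsilon}(x_i)}$. For small $h$ it is supported in $\bigcup_iB_\delta(x_i)$, since $h^{3/4}+2h<\delta$. Hence $a\ge0$, $a\in C_c^2(B)$, and $a=0$ on $\operatorname{supp}q^1$.

Finally, $\nabla(a-W)=\operatorname{div}(bI-A)$. For $v_h\in V_h$, the gradient is constant on each cell, and its jump across $F$ is a constant multiple of $\nu_F$. Let $j_F$ be the sum of the two outward normal derivatives of $v_h$ on $F$. Cellwise integration by parts gives

$$(\nabla(a-W),\nabla v_h)=\sum_Fj_F\int_F(b-\nu_F\cdot A\nu_F)=0 .$$

This proves (b). ∎

*Proof of Theorem 5.1.* Fix a ball $B^*\Subset\Omega$ and $z^*\in C_c^\infty(\Omega)$ with $-\alpha\le z^*\le0$ and $z^*=-\alpha$ on $B^*$. Set $M_0=\|\Delta z^*\|_p+1$.

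Choose pairwise disjoint balls $B^k\subset B^*$, $k\ge1$. Put $c_k=c_{B^k}$ and $t_k=2^{-k}c_k^{-1}\min\{1,\alpha\}$. Given mesh sizes $h_k\le h_{B^k}$, let $q_k^0,q_k^1,W_k,a_k$ be as in Lemma 5.3. For $\tau\in\{0,1\}^{\mathbb N}$ define

$$q^\tau=\sum_kt_kq_k^{\tau_k},\qquad z^\tau=z^*+\sum_kt_k\tau_ka_k,\qquad u_d^\tau=Sq^\tau+\Delta z^\tau .$$

The series converge in $\mathcal M(\Omega)$ and $H^2(\Omega)$, uniformly in $\tau$. By (c) and $a_k\ge0$, we have $\|u_d^\tau\|_p\le M_0$ and $|z^\tau|\le\alpha$. By (b), $z^\tau=-\alpha$ holds $q^\tau$-almost everywhere. For the desired state $u_d^\tau$ and every $q\in\mathcal M(\Omega)$, it follows that

$$J(q,Sq)-J(q^\tau,Sq^\tau)=\tfrac12\|S(q-q^\tau)\|_2^2+\langle q,z^\tau\rangle+\alpha\|q\|_{\mathcal M}\ge0 .$$

Thus $q^\tau$ is the optimal control.

For any desired state, the identity $(\bar u,\bar u-u_d)=-\alpha\|\bar q\|_{\mathcal M}$ gives $J(\bar q,\bar u)=\frac12\|u_d\|_2^2-\frac12\|\bar u\|_2^2$. The same holds on the discrete level, so

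$$J(\bar q,\bar u)-J(\bar q_h,\bar u_h)=\tfrac12\big(\|\bar u_h\|_2^2-\|\bar u\|_2^2\big).\tag{5.4}$$

Now let $\tau$ and $\tau'$ differ only in the $k$th entry, with $\tau_k=0$ and $\tau'_k=1$. By (a) and (b), the difference $u_d^{\tau'}-u_d^\tau=t_k\Delta(a_k-W_k)$ is orthogonal to $V_{h_k}$. On $\mathcal T_{h_k}$, the two discrete functionals therefore differ by a constant and have the same nodal minimizer.

On the other hand, put $s_k=t_k^2\|\Delta W_k\|_2^2$. Since $q^\tau\ge0$ and $W_k\ge0$,

$$\|Sq^{\tau'}-Sq^\tau\|_2^2=s_k,\qquad\|Sq^{\tau'}\|_2^2-\|Sq^\tau\|_2^2=s_k+2t_k\langle q^\tau,W_k\rangle\ge s_k .$$

The triangle inequality and (5.4) now yield

$$\max\big\{\mathcal E_i(u_d^\tau,h_k),\,\mathcal E_i(u_d^{\tau'},h_k)\big\}\ge\frac{s_k}4\ge\frac{t_k^2}{4c_k}\,\rho_p(h_k),\qquad i=1,2,3.\tag{5.5}$$

The numbers $t_k$ and $c_k$ do not depend on the chosen mesh sizes. Taking $k=1$ and $h_1=h$ proves (i).

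For (ii), choose $h_k\to0$ with $k\,\omega(h_k)<t_k^2/(4c_k)$. Consider the sets

$$O_{i,m}=\big\{\tau:\ \mathcal E_i(u_d^\tau,h_k)>k\,\omega(h_k)\rho_p(h_k)\ \text{ for some }k\ge m\big\}.$$

By (5.5), they are dense in $\{0,1\}^{\mathbb N}$ with the product topology.

They are also open. Indeed, $\tau\mapsto u_d^\tau\in L^2(\Omega)$ is continuous. The maps $u_d\mapsto\bar u$ and $u_d\mapsto\bar u_h$ are proximal maps of convex functionals on $L^2(\Omega)$, hence nonexpansive. The nodal control $\bar q_h$ depends linearly on $\bar u_h$. In view of (5.4), each $\mathcal E_i(u_d^\tau,h_k)$ is therefore continuous in $\tau$.

By Baire's theorem, some $\tau$ belongs to all the sets $O_{i,m}$. The corresponding $u_d^\tau$ satisfies (ii). ∎

## 6. Extensions

Let $\Omega_o\subset\Omega$ be open and $\Omega_c\subset\Omega$ be relatively closed. As in [14, section 6], consider

$$\text{Minimize}\quad J(q,u)=\tfrac12\|u-u_d\|_{L^2(\Omega_o)}^2+\alpha\|q\|_{\mathcal M},\qquad q\in\mathcal M(\Omega_c),\tag{6.1}$$

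with $u=Sq$ in the continuous problem and $u=S_hq$ in the discrete one. Theorem 2.2 is not available in this setting. Nevertheless, the logarithm in the three-dimensional estimate of [14, Theorem 6.2] can be removed under a weaker hypothesis. The weak Lebesgue space $L^{3,\infty}$ below contains the Green's functions used as desired states in [14, Remark 4.3].

**Theorem 6.1.** *Let $d=3$ and $u_d\in L^{3,\infty}(\Omega_o)$. For small $h$, any continuous solution and any discrete solution of (6.1) satisfy*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|+\|\bar u-\bar u_h\|_{L^2(\Omega_o)}^2\le c\,h,$$

*with $c$ independent of $h$.*

*Proof.* Let $f=\mathbf 1_{\Omega_o}(\bar u-u_d)$ and $\bar z=Sf$. By [14, Theorem 6.1], $|\bar z|\le\alpha$ on $\Omega_c$ and $\langle\bar q,\bar z\rangle=-\alpha\|\bar q\|_{\mathcal M}$. Hence (4.1) and (4.2) hold with the $L^2$ norms taken over $\Omega_o$. Both controls are bounded in $\mathcal M(\Omega)$, so $T_2+T_3\le c\|(S-S_h)f\|_\infty$. By (3.3) and duality, $T_1\le ch$.

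Since $L^{3,\infty}$ is normable, (2.1) and Minkowski's inequality give $\bar u\in L^{3,\infty}(\Omega)$. Thus $|\{|f|>t\}|\le ct^{-3}$ for all $t>0$. Split $f=f_1+f_2$ with $f_1=f\,\mathbf 1_{\{|f|>1/h\}}$. Integrating the distribution function gives $\|f_1\|_2^2\le ch$ and $\|f_2\|_4^4\le c/h$. By (3.3),

$$\|(S-S_h)f\|_\infty\le ch^{1/2}\|f_1\|_2+ch^{5/4}\|f_2\|_4\le ch,$$

which proves the theorem. ∎

*Remark 6.2.* Theorems 4.1 and 5.1 also hold if $\Omega$ is a convex polygon or polyhedron and $\Omega_h=\Omega$. On such domains, (3.4) and the case $s=2$ of (3.2) and (3.3) remain valid. Sections 2–5 use exponents $s>2$ only in (3.5), and only for measures supported in $\Omega_\eta$.

To recover that estimate, take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega_{\eta/2}$. Interior regularity gives $\|\chi Sf\|_{W^{2,s}(\Omega)}\le c\|f\|_s$. The Ritz projection is stable in $W^{1,s}$ on convex polytopes [9], and $S$ maps $L^{s'}$ boundedly into $W^{2,s'}$ on convex domains for $1<s'\le2$ [10]. The usual duality argument then bounds the $L^s$ Ritz error of $\chi Sf$ by $ch^2\|f\|_s$, so the proof of Lemma 3.1 applies to this function. By (3.4), the Ritz error of $(1-\chi)Sf$ is at most $ch^2\|f\|_2$ on $\Omega_\eta$. This only adds a term $ch^2\le c\rho_p(h)$ to (4.4).

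## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, Berlin, 1996.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[3] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[4] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151–184.

[5] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[6] E. Casas and K. Kunisch, *Optimal control of semilinear elliptic equations in measure spaces*, SIAM J. Control Optim., 52 (2014), pp. 339–364.

[7] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

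[8] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

[9] L. Diening, J. Rolfes, and A. J. Salgado, *Pointwise gradient estimate of the Ritz projection*, SIAM J. Numer. Anal., 62 (2024), pp. 1212–1225.

[10] S. J. Fromm, *Potential space estimates for Green potentials in convex domains*, Proc. Amer. Math. Soc., 119 (1993), pp. 225–233.

[11] F. Fuica, E. Otárola, and A. J. Salgado, *An a posteriori error analysis of an elliptic optimal control problem in measure space*, arXiv:1806.04833, 2018.

[12] D. Leykekhman and B. Vexler, *Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls*, arXiv:2611.15474, 2026.

[13] K. Pieper, *Finite Element Discretization and Efficient Numerical Solution of Elliptic and Parabolic Sparse Control Problems*, Dissertation, Technische Universität München, 2015.

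[14] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[15] R. Rannacher and R. Scott, *Some optimal error estimates for piecewise linear finite element approximations*, Math. Comp., 38 (1982), pp. 437–445.

[16] A. H. Schatz and L. B. Wahlbin, *Interior maximum norm estimates for finite element methods*, Math. Comp., 31 (1977), pp. 414–442.

[17] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.

[18] B. Vexler and D. Meidner, *Numerical Analysis for Elliptic Optimal Control Problems*, Springer, Cham, 2025.
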